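# On the Rank of the Iterates of Some Relaxed Customized Proximal Point Algorithms for Robust PCA and Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customized proximal point algorithms (PPA) can be relaxed by correcting only the dual variable, so that each primal iterate remains the output of a shrinkage operator. This is useful when those outputs are sparse or of low rank, but the existing guarantees of low rank are local. We prove global ones for iterations started from zero, for every relaxation factor $\gamma\in(0,2)$.

For robust principal component analysis, let the unknown $n\times n$ matrix $M$ be $\mu$-incoherent (including joint incoherence) of rank $r\le cn/(\mu\log^2n)$. Let a small constant fraction of its entries, chosen at random, be corrupted with random signs and arbitrary magnitudes. If the penalty is at most $\sqrt r/\|M\|_F$, then with high probability the $k$-th iterate of the relaxed ADMM has rank $O(r\log(k+1))$ and at most $O(nr\log(k+1))$ false outliers, for all $k$. The logarithm disappears when the outliers occupy a bounded number of dyadic scales. With fixed signs the rank can be of order $n$.

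For matrix completion with condition number $\kappa$, we show that $O(\kappa^2\mu rn\log^6n)$ random entries suffice for all iterates of the relaxed PDHG, C-PPA and linearized ALM to have rank $O(r)$ and to converge linearly. Here the primal step size must lie between $C\|M\|_F$ and $n\|M\|_F$.

**Keywords.** Proximal point algorithm, Relaxation, ADMM, Low-rank iterates, Robust principal component analysis, Matrix completion.

## 1 Introduction

We consider two convex models for recovering a matrix $M\in\Re^{n\times n}$ of rank $r$. In robust principal component analysis (RPCA) one observes $B=M+E$, where $E$ is supported on an unknown set $\Omega$, and solves

$$\min\{\|X\|_*+\tau\|S\|_1\mid X+S=B\}.\tag{1.1}$$

In matrix completion one observes the entries of $M$ on a set $\Omega$ and solves

$$\min\{\|X\|_*\mid PX=PM\},\tag{1.2}$$

where $P=P_\Omega$ sets the entries outside $\Omega$ to zero. Let $M=U\Sigma V^T$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\kappa=\sigma_1/\sigma_r$. Throughout, $M$ is fixed and $\mu$-incoherent:

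$$\|U^Te_i\|^2\le\mu r/n,\qquad\|V^Te_i\|^2\le\mu r/n,\qquad i=1,\dots,n.\tag{1.3}$$

The saddle point conditions of both models are monotone variational inequalities. Several standard solvers are proximal point algorithms for these inequalities in a customized metric. They include the alternating direction method of multipliers (ADMM), the primal-dual hybrid gradient method (PDHG) [9], the customized PPA of [18] (C-PPA), and the linearized augmented Lagrangian method (L-ALM) [26]. Ma [20] showed that each of them can be relaxed by a factor $\gamma\in(0,2)$ through a correction of the multiplier alone, and tested the resulting schemes on (1.1) and (1.2). We first recall these schemes.

**Relaxed ADMM for (1.1).** With $\beta>0$ and $X^0=\Lambda^0=0$,

$$\left\{\begin{aligned}
S^{k+1}&=\arg\min\{\tau\|S\|_1-\langle\Lambda^k,S\rangle+\tfrac\beta2\|S+X^k-B\|_F^2\},\\
\tilde\Lambda^k&=\Lambda^k-\beta(S^{k+1}+X^k-B),\\
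X^{k+1}&=\arg\min\{\|X\|_*-\langle\tilde\Lambda^k,X\rangle+\tfrac\beta2\|S^{k+1}+X-B\|_F^2\},\\
\Lambda^{k+1}&=\tilde\Lambda^k-(\gamma-1)\beta(S^{k+1}+X^{k+1}-B).
\end{aligned}\right.\tag{1.4}$$

For $\gamma=1$ this is the classical ADMM, written in a cyclically shifted order.

**Relaxed L-ALM, PDHG and C-PPA for (1.2).** Let $\mathcal D_\eta$ be soft thresholding of the singular values at level $\eta$, and let $Z^k=X^k-M$. With $\eta,\beta>0$, $\eta\beta<1$ and $X^0=\lambda^0=0$, each method sets $X^{k+1}=\mathcal D_\eta(X^k+\eta Y^k)$, where

$$\begin{aligned}
&\text{(L-ALM)}&Y^k&=\lambda^k-\beta PZ^k,&\lambda^{k+1}&=\lambda^k-\gamma\beta PZ^{k+1},\\
&\text{(PDHG)}&Y^k&=\lambda^k,&\lambda^{k+1}&=\lambda^k-\beta P\big((1+\gamma)Z^{k+1}-Z^k\big),\\
&\text{(C-PPA)}&Y^k&=\lambda^k-2\beta PZ^k,&\lambda^{k+1}&=\lambda^k-\beta P\big(Z^k+(\gamma-1)Z^{k+1}\big).
\end{aligned}\tag{1.5}$$

The purpose of leaving the primal variable uncorrected is to retain its low rank or sparsity. However, the output of a shrinkage operator need not have either property. The matter also decides the cost of an iteration, since $\mathcal D_\eta$ needs as many singular triplets as the rank of its output. Low rank along the trajectory was already recorded as an unproved empirical fact for singular value thresholding in [4]. In the other direction, intermediate iterates of high rank were reported for a convex RPCA solver in [22].

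The recovery theory is well developed. Model (1.1) is exact under a constant fraction of randomly located outliers [6]. Model (1.2) is exact from $O(\mu rn\log n)$ entries [17, 25], which matches the lower bound of [8]. Nonconvex methods impose low rank by design; see [22] for RPCA with an outlier fraction of order $1/(\mu r)$, and [5] for completion.

For convex solvers, the closest results known to us are those of Garber [14] and Garber and Kaplan [15]. They show that low-rank projections suffice in a neighborhood of a solution, whose radius is set by a spectral gap. Local linear convergence of PDHG and ADMM for conic programs is studied in [12]. Such results do not describe a run from zero. Indeed, the squared norm of every optimal multiplier is of order at least $\rho n$ for (1.1), with outlier fraction $\rho$ and $\tau=n^{-1/2}$. For (1.2) with sampling rate $p$, it is of order at least $r/p$.

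This leads to the question of the paper: do the schemes (1.4) and (1.5) keep the structure of the solution from the first iteration on? We give the following answers.

* **RPCA (Theorem 3.4).** Assume the incoherence and rank conditions of [6], a small constant fraction of random outliers with random signs, $\tau=n^{-1/2}$ and $\beta\le\sqrt r/\|M\|_F$. Then $X^k$ has rank $O(rJ_k)$, and $S^k$ has $O(nrJ_k)$ nonzero entries outside $\Omega$. Here $J_k\le2+\log_2k$ counts dyadic scales of outliers. No condition number appears. The random signs cannot be dropped, although exact recovery does not need them (Proposition 3.5).
* **Matrix completion (Theorem 4.6).** Assume $p\ge C\kappa^2\mu r\log^6n/n$ and $C\|M\|_F\le\eta\le n\|M\|_F$. Then all iterates of the three methods (1.5) have rank $O(r)$ and converge linearly. The sample size is linear in $r$.

Both proofs apply the contraction property of the PPA to a moving comparison sequence. For RPCA this sequence is driven by the outliers alone and is corrected by a dual certificate at each step. For matrix completion it is the run in which one row or column of the data is set to zero.

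Several ingredients are borrowed. The perturbed contraction is a quasi-Fejér argument [10], and leave-one-out sequences come from [11, 21]. Counting active components through a norm bound has precedents in [3, 14]. The certificate is built by the golfing scheme [6, 7, 16], and our use of covering numbers is close to [23].

In Section 2 we derive the contraction properties. Section 3 treats RPCA and Section 4 treats matrix completion. Section 5 concludes.

## 2 Relaxed customized PPA

We write $\|\cdot\|$ for the spectral or operator norm. The entrywise norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\|\cdot\|_{2,\infty}$ is the largest row norm. We take $n\ge3$ and put $\ell=\log n$. Let $T=\{UA^T+A'V^T\}$ be the tangent space at $M$, with projector $P_T$. Then

$$\|P_T(e_ie_j^T)\|_F^2\le2\mu r/n,\qquad\partial\|M\|_*=\{G\mid P_TG=UV^T,\ \|P_{T^\perp}G\|\le1\}.$$

Every $G\in\partial\|X\|_*$ has norm at most one and maps the right singular vectors of $X$ to the left ones. Thus $G$ has at least $\operatorname{rank}X$ singular values equal to one. Mirsky's inequality $\sum_i(\sigma_i(G)-\sigma_i(\hat G))^2\le\|G-\hat G\|_F^2$ gives the following rule.

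**Lemma 2.1.** *If $G\in\partial\|X\|_*$ and $\hat G$ has at most $m$ singular values larger than $1/2$, then $\operatorname{rank}X\le m+4\|G-\hat G\|_F^2$.*

### 2.1 Relaxed ADMM

Multiplying $B,S,X$ by $\beta$, we may take $\beta=1$. A *step at $z$* is a tuple $(S,F,X,G,N)$ such that

$$F\in\tau\partial\|S\|_1,\quad G\in\partial\|X\|_*,\quad z=S+F,\quad N=G-F=B-S-X.\tag{2.1}$$

It is uniquely determined by $z$. Indeed, $F$ is $z$ clipped entrywise to $[-\tau,\tau]$, and $X=\mathcal D_1(F-S+B)$.

Put $z^k=\Lambda^k-X^k+B$ and $F^k=\tilde\Lambda^{k-1}$. The optimality conditions in (1.4) show that $S^k,F^k,X^k$ belong to the step at $z^{k-1}$, and that

$$z^0=B,\qquad z^k=z^{k-1}+\gamma N^k.\tag{2.2}$$

This is the relaxed Douglas–Rachford iteration of [13].

**Lemma 2.2.** *For two steps, let $\delta$ denote the difference of corresponding components. Then $\|\delta F\|_F\le\|\delta z\|_F$, $\|\delta G\|_F\le\|\delta z\|_F$, and*

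$$\|\delta z+\gamma\delta N\|_F^2=\|\delta z\|_F^2-\Phi,\qquad\Phi:=\gamma(2-\gamma)\|\delta N\|_F^2+2\gamma\big(\langle\delta F,\delta S\rangle+\langle\delta G,\delta X\rangle\big)\ge0.\tag{2.3}$$

*Proof.* Both inner products in $\Phi$ are nonnegative by monotonicity. Hence $\|\delta F\|_F\le\|\delta z\|_F$, and

$$\|\delta G\|_F\le\|\delta G+\delta X\|_F=\|\delta F-\delta S\|_F\le\|\delta z\|_F.$$

Substituting $\delta G=\delta F+\delta N$ and $\delta X=-\delta S-\delta N$ shows that the two inner products add up to $-\langle\delta z,\delta N\rangle-\|\delta N\|_F^2$. This gives (2.3). □

### 2.2 Relaxed L-ALM, PDHG and C-PPA

Dividing $X$ and $M$ by $\eta$ and replacing $\beta$ by $\eta\beta$, we may take $\eta=1$ and $0<\beta<1$. For the three methods in (1.5), set $\Lambda^k=\lambda^k$, $\lambda^k+\beta PZ^k$ and $\lambda^k-\beta PZ^k$, respectively. All three become

$$Y^k=\Lambda^k-\beta PZ^k,\qquad X^{k+1}=\mathcal D_1(X^k+Y^k),\qquad\Lambda^{k+1}=\Lambda^k-\gamma\beta PZ^{k+1},\tag{2.4}$$

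with $X^0=0$ and $\Lambda^0\in\{0,\pm\beta PM\}$. The matrices $\Lambda^k$ and $Y^k$ are supported on $\Omega$. With $Q=I-\beta P\succ0$ and $d^k=X^k-X^{k-1}$, we have

$$G^k:=Y^{k-1}-d^k=\Lambda^{k-1}-\beta PZ^k-Qd^k\in\partial\|X^k\|_*.\tag{2.5}$$

For $w=(X,\Lambda)$ we use the norm $\|w\|_H^2=\|X\|_Q^2+\|\Lambda\|_F^2/(\gamma\beta)$ of [20], and we put

$$R_k=\|w^k-w^{k-1}\|_H^2=\|d^k\|_Q^2+\gamma\beta\|PZ^k\|_F^2.$$

**Lemma 2.3.** *One iteration of (2.4) is nonexpansive in $\|\cdot\|_H$. Moreover, with $C=C(\gamma,\beta)$,*

$$R_{k+1}\le R_k-\|d^{k+1}-d^k\|_Q^2-(2-\gamma)\beta\|Pd^{k+1}\|_F^2,\qquad R_1\le C\|PM\|_F^2.\tag{2.6}$$

*If $Y'^k$ is generated by the same method with data $M'$, then*

$$\|Y^k-Y'^k\|_F\le C(k+1)\|P(M-M')\|_F.\tag{2.7}$$

*Proof.* Let $(e,l)$ be the difference of two points, and let $(e^+,l^+)$ be the difference of their images. By (2.5) and monotonicity,

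$$\langle e^+,\,l-\beta Pe^+-Q(e^+-e)\rangle\ge0.$$

Since $l^+=l-\gamma\beta Pe^+$, this is equivalent to

$$\|(e^+,l^+)\|_H^2\le\|(e,l)\|_H^2-\|e^+-e\|_Q^2-(2-\gamma)\beta\|Pe^+\|_F^2.$$

The choice of $w^k$ and $w^{k-1}$ gives the first part of (2.6). The second follows from $\|X^1\|_F\le\|Y^0\|_F\le2\|PM\|_F$.

Since $\mathcal D_1$ is nonexpansive, replacing $M$ by $M'$ moves the image of any point by at most $C\|P(M-M')\|_F$. The starting points differ by at most the same amount. Summing these errors gives (2.7). □

## 3 Relaxed ADMM for robust PCA

In this section $\tau=n^{-1/2}$, and we make two assumptions.

**(A1)** In addition to (1.3), $\|UV^T\|_\infty\le\sqrt{\mu r}/n$ and $\mu r\le c_0n/\ell^2$.

**(A2)** Each entry belongs to $\Omega$ independently with probability $\rho\le\rho_0$. On $\Omega$ we have $E_{ij}=\xi_{ij}a_{ij}$. The numbers $a_{ij}>0$ are arbitrary and fixed, and the $\xi_{ij}$ are independent uniform signs, independent of $\Omega$.

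The constants $C$ depend only on $\gamma$. We first choose $\rho_0\le1/4$ small and then $c_0$ small. In particular, $n$ is large.

We divide the outliers into scales. Scale $0$ consists of those with $\beta a_{ij}>\tau/2$. Scale $h\ge1$ consists of those with $2^{-h-1}\tau<\beta a_{ij}\le2^{-h}\tau$. Define

$$J_k=1+\#\{h\ge0\mid2^h<k\text{ and scale }h\text{ is nonempty}\}\le2+\log_2k.\tag{3.1}$$

All proofs use the normalization $\beta=1$.

### 3.1 A certificate on the uncorrupted entries

We use three standard estimates [6, Theorem 2.6 and Lemmas 3.1–3.2]. Let $\Gamma$ contain each entry independently with probability $q\ge C\epsilon^{-2}\mu r\ell/n$, where $0<\epsilon<1$, and fix $Z\in T$. With probability $1-O(n^{-10})$,

$$\begin{gathered}\|P_T-q^{-1}P_TP_\Gamma P_T\|\le\epsilon,\qquad\|Z-q^{-1}P_TP_\Gamma Z\|_\infty\le\epsilon\|Z\|_\infty,\\ \|Z-q^{-1}P_\Gamma Z\|\le C\sqrt{n\ell/q}\,\|Z\|_\infty.\end{gathered}\tag{3.2}$$

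Taking $\Gamma=\Omega^c$ and $\epsilon=\rho_0$ gives $\|P_\Omega P_T\|^2\le2\rho_0$. Thus $P_TP_{\Omega^c}P_T$ has an inverse on $T$ of norm at most $2$. We define

$$\mathcal L=P_{\Omega^c}P_T(P_TP_{\Omega^c}P_T)^{-1}P_T,$$

so that $P_T\mathcal L=P_T$ and $\|\mathcal LA\|_F\le2\|P_TA\|_F$.

**Lemma 3.1.** *With probability $1-O(n^{-9})$ there is a matrix $W$ supported on $\Omega^c$ such that*

$$P_TW=UV^T,\qquad\|P_{T^\perp}W\|\le\tfrac14,\qquad\|W\|_\infty\le\tfrac\tau4,\qquad\|W\|_F\le C\sqrt r.$$

*Proof.* Let $m=\lceil5\ell\rceil$. Represent $\Omega^c$ as the union of independent Bernoulli sets $\Gamma_1,\dots,\Gamma_m$ with rates $q_1=1/2$ and $q_2=\dots=q_m$. Since $(1-q_2)^{m-1}=2\rho\le1/2$, we have $q_2\ge1/(2m)$. Put

$$Z_0=UV^T,\qquad Z_j=Z_{j-1}-q_j^{-1}P_TP_{\Gamma_j}Z_{j-1},\qquad W'=\sum_{j=1}^mq_j^{-1}P_{\Gamma_j}Z_{j-1}.$$

The matrix $Z_{j-1}$ is independent of $\Gamma_j$. By (A1), we may apply (3.2) with $\epsilon=\ell^{-1/2}$ for $j=1$ and with $\epsilon=1/2$ for $j\ge2$. Both the Frobenius norm and the largest entry of $Z_j$ contract by these factors. Also $\|q_j^{-1}P_{\Gamma_j}Z_{j-1}\|_F^2\le2q_j^{-1}\|Z_{j-1}\|_F^2$. Summing geometric series, we obtain

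$$\|W'\|_F\le C\sqrt r,\qquad\|W'\|_\infty\le C\ell\frac{\sqrt{\mu r}}n\le\frac\tau8,\qquad\|P_{T^\perp}W'\|\le C\ell\sqrt{\frac{\mu r}n}\le\frac18.$$

Finally, $P_TW'=UV^T-Z_m$ and $\|Z_m\|_F\le n^{-2}$. Take $W=W'+\mathcal LZ_m$. □

### 3.2 The comparison sequence

We next describe how a single outlier of size $a>0$ evolves when the low-rank variable is exact. Define

$$u^0=0,\qquad y^k=\min\{a,\tau-u^{k-1}\},\qquad u^k=u^{k-1}+\gamma y^k.\tag{3.3}$$

The sequence $u^k$ increases by $\gamma a$ until the first index $k_0$ with $\tau-u^{k_0}\le a$. We have $k_0\le1+\tau/(\gamma a)$ and $|\tau-u^{k_0}|\le\min\{a,\tau\}$, because $\gamma<2$. From then on, $\tau-u^k$ is multiplied by $1-\gamma$ at each step. Consequently, with $0^0=1$,

$$u^k\ge0,\qquad|y^k|\le\min\{a,\tau\}\,|1-\gamma|^{(k-1-k_0)_+}.\tag{3.4}$$

If $y^k=a$, then $u^{k-1}+y^k\in[0,\tau]$. Otherwise $a-y^k>0$ and $u^{k-1}+y^k=\tau$. In both cases

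$$u^{k-1}+y^k\in\tau\,\partial|\cdot|(a-y^k).\tag{3.5}$$

Let $A^k$ and $N_\circ^k$ be supported on $\Omega$, with entries $\xi_{ij}u^k$ and $\xi_{ij}y^k$ computed for $a=a_{ij}$. Put $G_\circ^k=A^{k-1}+2N_\circ^k$. Then

$$\|G_\circ^k\|_\infty\le2\tau,\qquad G_\circ^1=2N_\circ^1,\qquad G_\circ^{k+1}-G_\circ^k=(\gamma-2)N_\circ^k+2N_\circ^{k+1}.\tag{3.6}$$

**Lemma 3.2.** *With probability $1-O(n^{-9})$, the following bounds hold for all $k\ge1$:*

$$\|G_\circ^k\|\le\tfrac18,\qquad\|\mathcal LG_\circ^k\|\le\tfrac18,\qquad\|\mathcal LG_\circ^k\|_\infty\le\tfrac\tau4,\tag{3.7}$$

$$\sum_{i=1}^k\|P_TN_\circ^i\|_F\le C\sqrt{rJ_k}.\tag{3.8}$$

*Proof.* We condition on $\Omega$. Outside an event of probability $O(n^{-10})$, we have $\|P_\Omega P_T\|^2\le2\rho_0$, and each row and column contains at most $2\rho_0n$ points of $\Omega$. Only the signs remain random.

Fix $k$. The entries of $G_\circ^k$ are independent, symmetric and bounded by $2\tau$. The norm bound of [2, Corollary 3.12] therefore gives

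$$\|G_\circ^k\|\le C\tau(\sqrt{\rho_0n}+\sqrt\ell)\le1/16$$

with probability at least $1-n^{-20}$. For any fixed matrix $K$, Hoeffding's inequality gives

$$\Pr\{|\langle\mathcal LG_\circ^k,K\rangle|>t\}\le2\exp\big(-t^2/(8\tau^2\|P_\Omega\mathcal L^*K\|_F^2)\big).$$

For $K=xy^T$ with unit vectors $x,y$, we have $\|P_\Omega\mathcal L^*K\|_F^2\le8\rho_0$. Take $t=1/32$ and $1/4$-nets of the two spheres, each of size at most $9^n$. For small $\rho_0$ this gives $\|\mathcal LG_\circ^k\|\le1/16$ with probability at least $1-e^{-n}$.

For $K=e_ie_j^T$, we have $\|\mathcal L^*K\|_F^2\le8\mu r/n\le8c_0/\ell^2$. Hence $\|\mathcal LG_\circ^k\|_\infty\le\tau/8$ with probability at least $1-n^{-20}$.

By (3.4) and (3.6), $\sum_k\|G_\circ^{k+1}-G_\circ^k\|_1\le C\tau n^2$, and the terms of this sum do not depend on the signs. So there are at most $Cn^4$ indices, independent of the signs, such that every $G_\circ^k$ is within $n^{-2}$ in Frobenius norm of one of the selected matrices. A union bound proves (3.7).

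To prove (3.8), keep each nonempty scale with $2^h<k$ as a group, and merge the remaining outliers into one more group. There are at most $J_k$ groups. In each group $g$, the entries of $N_\circ^i$ are bounded by numbers $b_g(i)$ with $\sum_{i\le k}b_g(i)\le C\tau$. Indeed, by (3.4) we may take

$$b_g(i)=2^{-h}\tau|1-\gamma|^{(i-2-2^{h+1}/\gamma)_+}$$

for scale $h$, and $b_g(i)=\tau/k$ for the merged group.

The left side of (3.8) is a seminorm $f$ evaluated at the sign vector $\xi$. The triangle and Cauchy–Schwarz inequalities over the groups give $f(x)\le C\tau\sqrt{J_k}\|x\|$ and

$$\mathbb Ef(\xi)\le C\tau\sum_g\Big(\sum_{(i,j)\in g}\|P_T(e_ie_j^T)\|_F^2\Big)^{1/2}\le C\tau\sqrt{J_k\dim T}\le C\sqrt{rJ_k}.$$

By Talagrand's concentration inequality for convex Lipschitz functions of independent signs [19],

$$f(\xi)\le\mathbb Ef(\xi)+C\tau\sqrt{J_k\ell}\le C\sqrt{rJ_k}$$

with probability at least $1-n^{-20}$.

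The left side of (3.8) increases with $k$. It therefore suffices to treat the last index of each interval on which $J_k$ is constant. There are at most $n^2+1$ such intervals. On the final one the merged group is empty, and the same argument applies with $k=\infty$. □

On the events of Lemmas 3.1 and 3.2, put $W^k=W-\mathcal LG_\circ^k$ and

$$\hat S^k=E-N_\circ^k,\quad\hat F^k=A^{k-1}+N_\circ^k+W^k,\quad\hat X^k=M,\quad\hat G^k=G_\circ^k+W^k,\quad\hat N^k=N_\circ^k.$$

The matrix $W^k$ is supported on $\Omega^c$, and

$$P_T\hat G^k=UV^T,\qquad\|P_{T^\perp}\hat G^k\|\le\tfrac12,\qquad\|P_{\Omega^c}\hat F^k\|_\infty\le\tfrac\tau2.\tag{3.9}$$

Together with (3.5), this shows that the tuple is the step at $\hat z^{k-1}=E+A^{k-1}+W^k$. The next lemma shows that the ADMM follows this sequence.

**Lemma 3.3.** *Let $\Phi_i$ be the quantity (2.3) for the steps at $z^{i-1}$ and $\hat z^{i-1}$. For all $k\ge1$,*

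$$\|z^{k-1}-\hat z^{k-1}\|_F^2\le C(rJ_k+\|M\|_F^2),\qquad\sum_{i=1}^k\Phi_i\le C(rJ_k+\|M\|_F^2).$$

*Proof.* We have $z^0-\hat z^0=M-W^1$ and

$$\hat z^i=\hat z^{i-1}+\gamma\hat N^i+(W^{i+1}-W^i).$$

Put $\alpha_i=\|z^i-\hat z^i\|_F$ and $L_k=\alpha_0+\sum_{i<k}\|W^{i+1}-W^i\|_F$. By (2.2) and (2.3),

$$\alpha_i\le(\alpha_{i-1}^2-\Phi_i)^{1/2}+L_{i+1}-L_i.$$

It follows that $\alpha_{i-1}\le L_i$, and then that $\alpha_i^2\le\alpha_{i-1}^2-\Phi_i+L_{i+1}^2-L_i^2$. Summing and using $\Phi_k\le\alpha_{k-1}^2$, we get $\sum_{i\le k}\Phi_i\le L_k^2$. Finally, (3.6), (3.8) and Lemma 3.1 give

$$L_k\le\|M\|_F+\|W\|_F+8\sum_{i=1}^k\|P_TN_\circ^i\|_F\le\|M\|_F+C\sqrt{rJ_k}.\qquad\square$$

### 3.3 Structure of the iterates and convergence rate

**Theorem 3.4.** *For each $\gamma\in(0,2)$ there are constants $\rho_0,c_0,C>0$ with the following property. Assume (A1) and (A2), let $\tau=n^{-1/2}$, fix $\beta>0$, and put*

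$$\Delta_k=rJ_k+\beta^2\|M\|_F^2.$$

*With probability at least $1-n^{-5}$, the iterates of (1.4) converge to $(M,E)$ and satisfy, for all $k\ge1$,*

$$\operatorname{rank}X^k\le C\Delta_k,\qquad|\operatorname{supp}S^k\setminus\Omega|\le Cn\Delta_k,\tag{3.10}$$

$$\frac1k\sum_{i=1}^k\|X^i-M\|_F\le\frac C\beta\left(\sqrt{\frac{\Delta_k}k}+\frac{\sqrt{\mu r}\,\Delta_k}k\right).\tag{3.11}$$

*Proof.* Lemmas 2.2 and 3.3 bound $\|G^k-\hat G^k\|_F^2$ and $\|F^k-\hat F^k\|_F^2$ by $C\Delta_k$. By (3.9), $\hat G^k$ has only $r$ singular values larger than $1/2$. Lemma 2.1 then gives the rank bound.

At a nonzero entry of $S^k$ outside $\Omega$, the entry of $F^k$ has modulus $\tau$, while that of $\hat F^k$ has modulus at most $\tau/2$. There are at most $4\tau^{-2}\|F^k-\hat F^k\|_F^2$ such entries. This proves (3.10).

For (3.11) we drop the iteration index. Since $\langle\delta G,M\rangle\le0$, (3.9) gives

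$$\langle\delta G,\delta X\rangle\ge\|X\|_*-\langle\hat G,X\rangle\ge\tfrac12\|P_{T^\perp}X\|_*,\qquad\langle\delta F,\delta S\rangle\ge\tfrac\tau2\|P_{\Omega^c}S\|_1.$$

From $X-M=-\delta S-\delta N$ and $P_{\Omega^c}\hat S=0$ we obtain

$$P_TP_{\Omega^c}P_T(X-M)=-P_TP_{\Omega^c}(S+\delta N+P_{T^\perp}X).$$

Also $\|P_TP_{\Omega^c}S\|_F\le\sqrt{2\mu r}\,\tau\|P_{\Omega^c}S\|_1$. Inverting $P_TP_{\Omega^c}P_T$ on $T$, we find

$$\|X^i-M\|_F\le C\big(\sqrt{\Phi_i}+\sqrt{\mu r}\,\Phi_i\big).$$

Lemma 3.3 and the Cauchy–Schwarz inequality give (3.11).

Since $E$ has finitely many scales, $\sum_i\Phi_i<\infty$. Thus $X^k\to M$ and $N^k-N_\circ^k\to0$. As $N_\circ^k\to0$, we also have $S^k\to E$. □

For $\beta\le\sqrt r/\|M\|_F$, the rank is $O(rJ_k)$. It is $O(r)$ for all $k$ if the ratio of the largest to the smallest outlier is bounded, or if all outliers exceed $\tau/(2\beta)$.

For $\beta=\sqrt r/\|M\|_F$, the average relative error in (3.11) is $O(\sqrt{J_k/k}+\sqrt\mu\,rJ_k/k)$. This bound involves neither $n$ nor the size of $E$.

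Model (1.1) is also exact for fixed outlier signs [6, Theorem 1.1]. The next result shows that low rank of the iterates is a stronger property than exact recovery.

**Proposition 3.5.** *There is an absolute constant $c>0$ with the following property. For every $M$, $\beta>0$ and $\rho\in(0,1)$, there is a fixed matrix $E'$ such that, for $E=P_\Omega E'$ with $\Omega$ sampled at rate $\rho$,*

$$\operatorname{rank}X^1\ge\lfloor c\rho^2n\rfloor-4\beta^2\|M\|_F^2$$

*with probability at least $1-e^{-n}$.*

*Proof.* We may assume $c\rho^2n\ge1$. Choose a power of two $m\in[c\rho^2n,2c\rho^2n]$. Replace each entry of an $m\times m$ Hadamard matrix by a constant square block of order $\lfloor n/m\rfloor$. Pad the result with ones to obtain an $n\times n$ sign matrix $\Xi$. Then $\sigma_m(\Xi)\ge n/(2\sqrt m)$.

Take $E'=(\tau+\|M\|_\infty)\Xi$. The step at $z^0=B$ gives $X^1=\mathcal D_1(2F^1)$, and $\|2F^1-2\tau P_\Omega\Xi\|_F\le2\|M\|_F$.

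Hoeffding's inequality and a net give $\|P_\Omega\Xi-\rho\Xi\|\le C'\sqrt n$ with probability at least $1-e^{-n}$, where $C'$ is absolute. For small $c$ it follows that

$$\sigma_m(2\tau P_\Omega\Xi)\ge\rho\sqrt{n/m}-2C'\ge2.$$

By Mirsky's inequality, at most $4\|M\|_F^2$ of the first $m$ singular values of $2F^1$ are at most one. □

## 4 Relaxed customized PPA for matrix completion

Now $\Omega$ contains each entry independently with probability $p$, and we assume

$$p\ge C_0\frac{\kappa^2\mu r\,\ell^6}n,\qquad C_0\|M\|_F\le\eta\le n\|M\|_F.\tag{4.1}$$

We use the normalization $\eta=1$ of Section 2.2. The constants $C,c$ depend only on $\gamma$ and the normalized $\beta$. Put $\varepsilon=c_1/\ell^2$, where $c_1$ is a small absolute constant. We choose $C_0$ last and large. In particular, $n\ge C_0$, $\|M\|_F\le1/C_0$ and $\sqrt{\mu r/n}\le\varepsilon\sqrt p$.

A comparison in Frobenius norm alone would give a rank bound of order $r/p$. To remove the factor $1/p$, we show that the leading singular vectors of $Y^k$ are spread out relative to $\Omega$.

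### 4.1 Singular vectors of stable sparse matrices

Call the rows and columns *lines*, and index them by $v\in\{1,\dots,2n\}$. For an $n\times n$ matrix $A$, put

$$\bar A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

Let $I_v$ be the diagonal $0$–$1$ matrix that selects the positions in row $v$ of $\bar A$ corresponding to $\Omega$. For a matrix $W$ with $2n$ rows, put $\varphi(W)=\max_v\|I_vW\|$. Summing line by line gives

$$\|\bar AW\|\le\sqrt2\,\|A\|_F\,\varphi(W)\quad\text{if }A=PA.\tag{4.2}$$

In the same way, for $W=\operatorname{diag}(W_L,W_R)$ and arbitrary $A$,

$$\max\{\|P(W_LA)\|_F,\ \|P(AW_R^T)\|_F\}\le\varphi(W)\|A\|_F.\tag{4.3}$$

**Lemma 4.1.** *Let $W\in\Re^{2n\times2n}$ be independent of the sampling on line $v$. With probability at least $1-n^{-30}$,*

$$\|I_vWx\|\le2\sqrt p\,\|Wx\|+8\sqrt\ell\,\|W\|_{2,\infty}\|x\|\qquad\text{for all }x.\tag{4.4}$$

*Proof.* Condition on $W\ne0$, and put $A=pW^TW+16\ell\|W\|_{2,\infty}^2I$. The matrix $A^{-1/2}W^TI_vWA^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $1/(16\ell)$. Its mean is at most $I$. By the matrix Chernoff inequality [24], its norm exceeds $4$ with probability at most $2n(e^3/4^4)^{16\ell}\le n^{-30}$. □

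For a matrix $Y$, let $\Pi(Y)=\operatorname{diag}(\Pi_L,\Pi_R)$ project onto its left and right singular vectors with singular values at least $1/2$. Put

$$\Theta(Y)=2\,\overline{Y-\mathcal D_{1/2}(Y)}.$$

Then $\|\Theta(Y)\|\le1$ and $\Theta(Y)^2\Pi(Y)=\Pi(Y)$. Also put $\Pi_M=\operatorname{diag}(UU^T,VV^T)$, $\Pi_M^\perp=I-\Pi_M$, $m=\lceil\log_2n\rceil$ and $q=2m$.

We call $Y$ *regular* if $\Pi=\Pi(Y)$ satisfies

$$\varphi(\Pi)\le4\sqrt p,\qquad\|\Pi\|_{2,\infty}\le24\varepsilon\sqrt p,\tag{4.5}$$

$$\|I_v\Pi_M^\perp x\|\le2\sqrt p\,\|\Pi_M^\perp x\|+\tfrac1{100}\sqrt p\,\|x\|\qquad\text{for all }v\text{ and all }x\in\operatorname{range}\Pi.\tag{4.6}$$

**Lemma 4.2.** *Let $\mathcal Y$ be a finite set of matrices supported on $\Omega$, with Frobenius diameter at most $\varepsilon$. Suppose that, for every $v$, it contains a matrix $Y_v$ whose line $v$ is zero. Suppose also that (4.4) holds at $v$ for $W=\Theta(Y_v)^l$, $1\le l\le q$, and for $W=\Pi_M^\perp\Theta(Y_v)^q$. Then every member of $\mathcal Y$ is regular.*

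*Proof.* Let $\varphi_l=\max_{\mathcal Y}\varphi(\Theta(Y)^l)$ and $\varphi_\infty=\max_{\mathcal Y}\varphi(\Pi(Y))$. The sequence $\varphi_l$ is nonincreasing, and $\varphi_\infty\le\varphi_l\le1$.

Take $Y,Y'\in\mathcal Y$ and put $e=\mathcal D_{1/2}(Y)-\mathcal D_{1/2}(Y')$. The decomposition

$$e=e\Pi_R+\Pi'_Le(I-\Pi_R)$$

is orthogonal, so (4.3) gives $\|Pe\|_F\le\sqrt2\varphi_\infty\|e\|_F$. By firm nonexpansiveness,

$$\|e\|_F^2\le\langle e,Y-Y'\rangle\le\varepsilon\|Pe\|_F.$$

Hence $\|e\|_F\le\sqrt2\varphi_\infty\varepsilon$. Combining this with (4.2), we obtain for any three members of $\mathcal Y$

$$\|(\Theta-\Theta')(\Theta'')^l\|\le6\varepsilon\varphi_l.\tag{4.7}$$

Row $v$ of $\Theta_v=\Theta(Y_v)$ is zero. Thus $e_v^T\Theta^l=e_v^T(\Theta-\Theta_v)\Theta^{l-1}$, and

$$\|\Theta^l\|_{2,\infty}\le6\varepsilon\varphi_{l-1}.\tag{4.8}$$

Now use the identity

$$\Theta^l-\Theta_v^l=\sum_{j=0}^{l-1}\Theta^j(\Theta-\Theta_v)\Theta_v^{l-1-j}.\tag{4.9}$$

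Multiplying by $I_v$ and applying (4.4), (4.7) and (4.8), we find

$$\varphi_l\le2\sqrt p+48\sqrt\ell\,\varepsilon\varphi_{l-1}+6\varepsilon\sum_{j=0}^{l-1}\varphi_j\varphi_{l-1-j},\qquad1\le l\le q.$$

We claim that $\varphi_l\le3\sqrt p+2^{-l}$ for $l\le q$. This holds for $l=0$. If it holds below $l$, the last two terms above are at most

$$(144\sqrt\ell+126q)\,\varepsilon\,(\sqrt p+2^{-l})\le\sqrt p+2^{-l}.$$

The claim follows. In particular, $\varphi_m\le4\sqrt p$. Since $\Pi=\Theta^q\Pi$, this and (4.8) prove (4.5).

Take $l=q$ in (4.9). In each term one of the two exponents is at least $m$. By (4.7) or its transpose,

$$\|\Theta^q-\Theta_v^q\|\le24q\varepsilon\sqrt p.$$

Also $\|\Pi_M^\perp\Theta_v^q\|_{2,\infty}\le25\varepsilon\sqrt p$. For $x=\Theta^qx\in\operatorname{range}\Pi$, apply (4.4) to $\Pi_M^\perp\Theta_v^q$ and then replace $\Theta_v^q$ by $\Theta^q$ on both sides. This gives (4.6) with $C\ell\varepsilon$ in place of $1/100$, where $C$ is absolute. That suffices when $c_1$ is small. □

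### 4.2 A lower bound for the sampled error

Put $\nu=2500\varepsilon\sqrt p$. Let $\mathcal K$ consist of the matrices $Z_1+AKA'^T$ such that

* $Z_1\in T$, $\|Z_1\|_F\le1$ and $\|K\|_F\le1$;
* $A$ and $A'$ have orthonormal columns and row norms at most $\nu$.

This class is deterministic, and its entries are bounded by $3\nu<1$.

**Lemma 4.3.** *With probability at least $1-n^{-10}$, every $Z\in\mathcal K$ with $\|Z\|_F\ge0.9$ satisfies $\|PZ\|_F\ge\sqrt p/10$.*

*Proof.* View $\mathcal K$ as a class of functions on the $n^2$ positions. A set $\mathcal I$ of positions is *$t$-shattered* if there are levels $s_{ij}$ such that, for each sign pattern $\xi$ on $\mathcal I$, some $Z\in\mathcal K$ satisfies $\xi_{ij}(Z_{ij}-s_{ij})\ge t$ on $\mathcal I$. Let $\Xi$ have independent uniform signs on such a set and zeros elsewhere. Then

$$t|\mathcal I|\le\mathbb E\|P_T\Xi\|_F+\mathbb E\sup_{A,A'}\|A^T\Xi A'\|_F.$$

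The first term is at most $\nu\sqrt{2|\mathcal I|}$.

Let $d_i$ and $d'_j$ be the row and column degrees of $\mathcal I$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ contains the positions with $d_i\ge d'_j$. Factor $\Xi_1=D^{1/2}\tilde\Xi$ with $D=\operatorname{diag}(d_i)$, taking empty rows of $\tilde\Xi$ to be zero.

In every row and column of $\tilde\Xi$, the squared entries add up to at most one. The bound for matrix Rademacher series [24] gives $\mathbb E\|\tilde\Xi\|\le\sqrt{2\log(2n)}$. Moreover,

$$\|A^T\Xi_1A'\|_F\le\|A^TD^{1/2}\|_F\|\tilde\Xi\|\le\nu\sqrt{|\mathcal I|}\,\|\tilde\Xi\|.$$

The matrix $\Xi_2$ is treated by transposition. Hence $|\mathcal I|\le C\nu^2\ell/t^2$.

We now use the covering theorem of [1, Lemma 3.5]. If a class of $[-1,1]$-valued functions on $N$ points has no $ct$-shattered set of size greater than $d$, then it has a $t$-net in the maximum norm of logarithmic size at most $C(1+d)\log^2(2N/t)$. Here $0<t<1$, and $c,C$ are absolute.

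For each dyadic level $t=2^j/(4n)\le3\nu$, $j\ge0$, we thus obtain a $t/4$-net of $\mathcal K$ of logarithmic size at most $C\nu^2\ell^3/t^2$. For a net point $Z^\circ$, let $\mathcal J$ be the set of positions where $|Z^\circ_{ij}|\ge3t/4$. Since $\mathbb Ee^{-|\Omega\cap\mathcal J|}\le e^{-p|\mathcal J|/2}$, we have

$$|\Omega\cap\mathcal J|\ge p|\mathcal J|/2-u$$

with probability at least $1-e^{-u}$. A union bound gives, simultaneously for all levels and all $Z\in\mathcal K$,

$$\#\{(i,j)\in\Omega:|Z_{ij}|\ge t/2\}\ge\frac p2\#\{(i,j):|Z_{ij}|\ge t\}-\frac{C\nu^2\ell^3}{t^2}.$$

Multiply by $t^2$ and sum over the $O(\ell)$ levels. Entries smaller than $1/(4n)$ contribute at most $1/16$ to $\|Z\|_F^2$. Therefore

$$\frac{16}3\|PZ\|_F^2\ge\frac p8\Big(\|Z\|_F^2-\frac1{16}\Big)-C\nu^2\ell^4.$$

Since $\nu^2\ell^4=(2500c_1)^2p$, the assertion follows for small $c_1$. □

**Lemma 4.4.** *On the event of Lemma 4.3, if $Y$ is regular and $G\in\partial\|X\|_*$, then*

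$$\sqrt p\,\|X-M\|_F\le25\|P(X-M)\|_F+104\|X\|\,\|G-Y\|_F.\tag{4.10}$$

*Proof.* Put $\tilde X=\Pi_LX\Pi_R$ and $Z=\tilde X-M$. We first show that

$$\|PZ\|_F\ge\sqrt p\,\|Z\|_F/25.\tag{4.11}$$

Write $U^\perp=I-UU^T$ and $V^\perp=I-VV^T$. Split $\Pi_L=\Pi_0+\Pi_1$ by the eigenvalues of $\Pi_LU^\perp\Pi_L$ on $\operatorname{range}\Pi_L$, assigning those at most $10^{-4}$ to $\Pi_0$. Split $\Pi_R=\Pi'_0+\Pi'_1$ in the same way, using $V^\perp$.

The ranges of $U^\perp\Pi_0$ and $U^\perp\Pi_1$ are orthogonal, and the same holds on the right. Since $MV^\perp=0$,

$$P_{T^\perp}Z=\underbrace{U^\perp\Pi_1\tilde X\Pi'_1V^\perp}_{Z_2}+\underbrace{U^\perp\Pi_0\,ZV^\perp}_{Z_3}+\underbrace{U^\perp\Pi_1\tilde X\,\Pi'_0V^\perp}_{Z_4}.$$

We have $\|U^\perp\Pi_1\tilde X\|_F\le\|U^\perp\tilde X\|_F\le\|Z\|_F$. Consequently, $Z_3$ and $Z_4$ each have Frobenius norm at most $0.01\|Z\|_F$. By (4.3) and (4.6), $PZ_3$ and $PZ_4$ each have norm at most $0.03\sqrt p\,\|Z\|_F$.

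Apply $U^\perp$ to an eigenbasis of $\operatorname{range}\Pi_1$ and normalize the images. By (4.5), this gives an orthonormal basis of $\operatorname{range}(U^\perp\Pi_1)$ with row norms at most

$$100\big(24\varepsilon\sqrt p+\sqrt{\mu r/n}\big)\le\nu.$$

The same holds on the right. If $Z\ne0$, the matrix $(P_TZ+Z_2)/\|Z\|_F$ therefore belongs to $\mathcal K$ and has norm at least $0.98$. Lemma 4.3 gives (4.11), since $0.1-0.06=1/25$.

Next put $a=\|(I-\Pi_L)X\|_F$ and $b=\|X(I-\Pi_R)\|_F$. We have $X=G(X^TX)^{1/2}$. Also $(I-\Pi_L)Y=(I-\Pi_L)Y(I-\Pi_R)$ has norm at most $1/2$. Hence

$$a\le b/2+\|X\|\,\|G-Y\|_F.$$

By symmetry, the same inequality holds with $a$ and $b$ exchanged. Thus $\|X-\tilde X\|_F\le a+b\le4\|X\|\,\|G-Y\|_F$. Together with (4.11), this proves (4.10). □

### 4.3 Global convergence, convergence rate and rank

Lemma 4.1 with $W=\Pi_M$ gives $\varphi(\Pi_M)\le3\sqrt p$ with probability at least $1-2n^{-29}$. We work on this event and on that of Lemma 4.3. By (4.3) and (2.6),

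$$R_k\le R_1\le Cp\|M\|_F^2.\tag{4.12}$$

**Lemma 4.5.** *If $Y^0,\dots,Y^{t-1}$ are regular, then for $1\le k\le t$,*

$$p\|Z^k\|_F^2\le CR_k,\qquad R_k\le Cp\|M\|_F^2e^{-2\omega k},\qquad\omega=cp\sigma_r.\tag{4.13}$$

*Proof.* By (2.5) and (4.10),

$$\sqrt p\,\|Z^k\|_F\le C(1+\|X^k\|)\sqrt{R_k}.$$

With (4.12), this gives $\|X^k\|\le C\|M\|_F(1+\|X^k\|)$. Since $\|M\|_F\le1/C_0$, we get $\|X^k\|\le1$. The first assertion follows.

Define $g_k=\|M\|_*-\langle G^k,M\rangle\ge0$ and $G'=UV^T+P_{T^\perp}G^k\in\partial\|M\|_*$. Since $\langle G^k-G',X^k\rangle\ge0$, we have $g_k\le\|G'-G^k\|_F\|Z^k\|_F$. Since $\|G^k\|\le1$, we also have, with $u_i,v_i$ the columns of $U,V$,

$$\|G'-G^k\|_F^2\le\|G^kV-U\|_F^2+\|(G^k)^TU-V\|_F^2\le4\sum_{i=1}^r(1-u_i^TG^kv_i)\le\frac{4g_k}{\sigma_r}.$$

Thus $g_k\le4\|Z^k\|_F^2/\sigma_r$. For a large constant $C_1$, put

$$\mathcal E_k=g_k-\langle Qd^k,Z^k\rangle+\frac{C_1}pR_k.$$

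The preceding bounds give

$$0\le\mathcal E_k\le\frac{CR_k}{p\sigma_r}.\tag{4.14}$$

Let $k<t$, and write $Z=Z^{k+1}$, $d=d^{k+1}$ and $s=d^{k+1}-d^k$. From (2.4) and (2.5),

$$G^{k+1}-G^k=-\gamma\beta PZ+(\gamma-1)\beta Pd-Qs.$$

Since $\langle G^{k+1}-G^k,X^{k+1}\rangle\ge0$, we have $g_{k+1}-g_k\le\langle G^{k+1}-G^k,Z\rangle$. The middle term of $\mathcal E_k$ changes by

$$-\langle Qs,Z\rangle-\|d\|_Q^2+\langle Qs,d\rangle.$$

Adding (2.6), we obtain

$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k\le{}&-R_{k+1}+\beta\|Pd\|_F\|PZ\|_F+2\|s\|_Q\|Z\|_F+\|s\|_Q\|d\|_Q\\&-\frac{C_1}p\big(\|s\|_Q^2+(2-\gamma)\beta\|Pd\|_F^2\big).\end{aligned}$$

The three products add up to at most $C\sqrt{R_{k+1}/p}\,(\|s\|_Q+\|Pd\|_F)$. For large $C_1$, Young's inequality gives $\mathcal E_{k+1}-\mathcal E_k\le-R_{k+1}/2$.

Since $R_k$ is nonincreasing, (4.14) yields, for $1\le j<k\le t$,

$$(k-j)R_k\le2\mathcal E_j\le\frac{CR_j}{p\sigma_r}.$$

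So $R_k$ is at least halved every $\lceil2C/(p\sigma_r)\rceil$ iterations. Together with (4.12), this proves (4.13). □

**Theorem 4.6.** *Fix $\gamma\in(0,2)$ and the product $\eta\beta\in(0,1)$. There are constants $C_0,C,c>0$, depending only on these two numbers, with the following property. Assume (1.3) and (4.1), and let $X^k$ be generated from zero by any one of the methods (1.5). With probability at least $1-n^{-5}$, for all $k\ge0$,*

$$\operatorname{rank}X^k\le Cr,\qquad\|X^k-M\|_F\le C\|M\|_F\exp\Big(-\frac{c\,p\sigma_r}\eta\,k\Big).$$

*Proof.* Put $K=\lceil2\ell/\omega\rceil$. By (4.1), $K\le Cn^3$.

Let $M_v$ be $M$ with line $v$ set to zero, and let $Y_v^k$ be generated by the same method with data $M_v$. Singular value thresholding preserves zero lines. By induction, $Y_v^k$ vanishes on line $v$ and does not depend on the sampling on that line. By Lemma 4.1 and a union bound, we may assume that all instances of (4.4) required in Lemma 4.2 hold for $Y_v^k$, for all $v$ and all $k\le K$.

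Since $\varphi(\Pi_M)\le3\sqrt p$, we have $\|P(M-M_v)\|_F\le3\sigma_1\sqrt{p\mu r/n}$. Thus (2.7) and (4.1) give

$$\|Y^k-Y_v^k\|_F\le C\kappa\ell\sqrt{\frac{\mu r}{np}}\le\frac\varepsilon4,\qquad k\le K.\tag{4.15}$$

Lemma 4.2, applied to the set consisting of $Y^k$ and the $Y_v^k$, shows that $Y^k$ is regular for $k\le K$.

Now let $k>K$, and suppose that $Y^0,\dots,Y^{k-1}$ are regular. By Lemma 4.5,

$$\|Y^k-Y^K\|_F\le C\sum_{j=K+1}^k\sqrt{R_j}\le C\kappa\sqrt{\frac rp}\,e^{-\omega K}\le Cn^{-3/2}\le\frac\varepsilon4.$$

By (4.15), Lemma 4.2 applies to the set consisting of $Y^k$ and the $Y_v^K$. Hence $Y^k$ is regular. By induction all $Y^k$ are regular, and (4.13) gives the convergence rate.

For the rank bound we need an optimal multiplier of small norm. Apply what has just been proved to the data

$$M_0=UV^T/(C_0\sqrt r),$$

which satisfy (4.1) with condition number one. Their trajectory has length $\sum_k\sqrt{R_k}\le C\sqrt{r/p}$. It therefore converges to a point $(M_0,\Lambda^*)$ with $\Lambda^*=P\Lambda^*$ and $\|\Lambda^*\|_F\le C\sqrt{r/p}$. Passing to the limit in (2.5) gives

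$$\Lambda^*\in\partial\|M_0\|_*=\partial\|M\|_*.$$

Thus $(M,\Lambda^*)$ is a fixed point of (2.4) for the original data. By nonexpansiveness, $\|Y^k\|_F\le C\sqrt{r/p}$ for all $k$.

Suppose that $Y^k$ has $m_k$ singular values at least $1/2$, with singular vector matrices $U_k,V_k$. By (4.3) and (4.5),

$$\frac{m_k}2\le\langle Y^k,P(U_kV_k^T)\rangle\le4\sqrt{pm_k}\,\|Y^k\|_F.$$

Hence $m_k\le Cr$. Finally, Lemma 2.1, (2.5) and (4.12) give

$$\operatorname{rank}X^{k+1}\le m_k+4\|d^{k+1}\|_F^2\le Cr.$$

The failure probabilities for $M$ and $M_0$ add up to less than $n^{-5}$. □

Thus each iteration needs only $O(r)$ singular triplets of the sum of a rank-$O(r)$ matrix and a matrix supported on $\Omega$. The iterates can be stored in $O(|\Omega|+nr)$ numbers throughout the run.

## 5 Conclusions

Dual-only relaxation was designed to retain the structure of the primal iterates. For the two models on which it was tested in [20], we have shown that this structure is present along the whole trajectory from zero, under the stated random models and parameter conditions. For RPCA the result allows a small constant fraction of outliers with random signs, and ranks up to order $n/(\mu\log^2n)$. For well-conditioned matrix completion it holds within logarithmic factors of the optimal sample size.

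The results have limits. The proximal steps are assumed exact, and the rank is bounded by a multiple of $r$ or $rJ_k$ rather than by $r$ itself. The thresholds we require are larger than those used in the experiments of [20]. We do not know whether the factor $J_k$ in Theorem 3.4 or the factor $\kappa^2$ in Theorem 4.6 can be removed.
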